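\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\argmin}{\mathrm{argmin}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Tight Oracle Complexity Bound in Terms of the Curvature Spectrum\\ for High-Dimensional Weakly Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many evaluations of $f$ and $\nabla f$ are needed to find a $\hat\rho$-approximate stationary point of $f+h$. Here $h$ is a known closed convex function, and the curvature of $f$ on $\R^n$ lies between $-mI$ and a fixed matrix $H\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Delta$ be the initial optimality gap, $\tau=m\Delta/\hat\rho^2$, and $N=\min\{k\ge1:\lambda_k\le mk^2\}$. We give a deterministic accelerated method that receives $m$, knows nothing about $H$, and needs $\cO(N[\tau+\log(2+\lambda_1/m)])$ evaluations. Conversely, for every $H$, any randomized method needs $\Omega(N\tau)$ evaluations in the worst case, provided that $\tau$ and $n/(\tau\log n)$ exceed a universal constant. In this range, and up to the additive logarithm, the quantity that should replace the Lipschitz constant $M$ in the classical bound $\sqrt{mM}\Delta/\hat\rho^2$ is therefore $mN^2$. Only evaluations of $f$ and $\nabla f$ are counted, and no claim is made about arithmetic cost.
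\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the oracle complexity of the nonconvex smooth composite optimization (N-SCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\inf\{\phi(u):=f(u)+h(u):u\in\R^n\},
\end{equation}
in which $h$ is proper, closed and convex, and $f$ is differentiable with lower curvature $m>0$.

Accelerated composite gradient (ACG) methods for \eqref{eq:prob} are usually analyzed through a Lipschitz constant $M$ of $\nabla f$. That constant reflects only the direction in which $f$ bends the most. Liang and Monteiro \cite{LM21,LM23} obtained much better practical performance by using the average of the curvatures observed during the run, and they proved rates in terms of this average. However, the average depends on the iterates. Their results thus leave open which problems are really easier than $M$ suggests, and what the best possible substitute for $M$ is.

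This paper answers these questions, in high dimension, when the upper curvature of $f$ on $\R^n$ is bounded by a fixed matrix $H\succeq0$. Such a bound is available for losses of linear predictions, and $H=MI$ gives the usual assumption. With $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $H$, tolerance $\hat\rho$ and initial gap $\Delta$, define
\begin{equation}\label{eq:N}
N:=\min\{k\ge1:\lambda_k\le mk^2\},\qquad \tau:=\frac{m\Delta}{\hat\rho^2}.
\end{equation}
Theorem \ref{thm:upper} shows that $\cO(N[\tau+\log(2+\lambda_1/m)])$ evaluations of $(f,\nabla f)$ suffice when $m$ and $h$ are known and $H$ is not. Theorem \ref{thm:lower} shows that $\Omega(N\tau)$ evaluations are necessary for every $H$, even for randomized methods that know $H$, when $C\le\tau\le n/(C\log n)$ for a universal constant $C$.

Both theorems concern what can be carried from one of the roughly $\tau$ proximal subproblems to the next. The \emph{sizes} of the large eigenvalues have to be paid for only once, and they do not enter the leading term even logarithmically. Their \emph{number} has to be paid for in every subproblem, although the corresponding eigenspace never changes.

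{\bf Related works.}
The analysis of ACG methods for \eqref{eq:prob} goes back to \cite{GL16}. Inexact proximal point schemes need $\cO(\sqrt{mM}\Delta/\hat\rho^2)$ gradients up to logarithms \cite{CDHS18,KMM19}; see \cite{LOZ23} for a sharper, parameter-free scheme. Lower bounds for scalar curvature classes appear in \cite{CDHS20,ZG19}, and for nonsmooth weakly convex functions in \cite{LP26}.

The closest work on spectral bounds is that of Liu et al.\ \cite{Liu23}. For $\mu$-strongly convex quadratics they obtain $\min_k\{k+\sqrt{\lambda_k/\mu}\}$ gradients up to logarithms. Their results for other functions, convex or not, require a Lipschitz continuous Hessian, which is not assumed here. Hinder \cite{H18} solves the proximal subproblems of nonconvex problems by cutting planes, and Gladin et al.\ \cite{G21} nest an accelerated method inside a cutting plane method. For convex problems, descent steps are coupled with centers of localization sets in \cite{BL16,MBGM26,Log26}.

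Our method borrows that coupling. It also uses center-of-gravity cuts \cite{NY83}, level sets of a bundle model \cite{Lan15}, space dilation \cite{Shor85}, and a multiplicative version of the shrinking step in \cite{Lib13}. Our lower bound combines a chain of the type in \cite{CDHS20}, a smooth progress indicator as in \cite{Arj23}, and smoothed maxima of coordinates \cite{NY83,GN15}. The main new ingredients are the amortization across subproblems in Section \ref{sec:upper} and the reuse of one subspace at every link of the chain in Section \ref{sec:lower}.

{\bf Definitions and notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A:=\inner{Au}{u}^{1/2}$ for $A\succeq0$. The $k$-th largest eigenvalue of $A$ is $\lambda_k(A)$, with $\lambda_k(A):=0$ for $k>n$, and $\lambda_k:=\lambda_k(H)$. We set $\ell_f(u;u'):=f(u')+\inner{\nabla f(u')}{u-u'}$. The Gaussian measure with mean $a$ and covariance $\Sigma$ is $\mathsf G(a,\Sigma)$. All constants hidden in $\cO$, $\Omega$ and $\Theta$ are universal.

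{\bf Organization of the paper.}
Section \ref{sec:method} contains the assumptions, the method and the two main theorems. Section \ref{sec:comp} compares them with earlier bounds. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:concl} lists open questions. A probabilistic lemma is proved in the appendix.

\section{The SC-ACG method and the main results}\label{sec:method}

This section states a spectral curvature ACG (SC-ACG) method, its complexity, and a matching lower bound. We assume that:
\begin{itemize}
\item[(A1)] $h:\R^n\to(-\infty,\infty]$ is proper, closed and convex;
\item[(A2)] $f$ is differentiable on $\R^n$, and there are $m>0$ and $H\succeq0$ such that
\[
-\frac m2\|u-u'\|^2\le f(u)-\ell_f(u;u')\le\frac12\|u-u'\|_H^2\qquad\forall u,u'\in\R^n;
\]
\item[(A3)] the initial point $y_0\in\dom h$ satisfies $\phi(y_0)-\phi_*\le\Delta<\infty$.
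\end{itemize}
Unlike \cite{LM21}, we allow $\dom h$ to be unbounded, but we need the curvature bounds on the whole space. The goal is a \emph{$\hat\rho$-approximate stationary pair}, meaning a pair $(\hat y,\hat v)$ with
\[
\hat v\in\nabla f(\hat y)+\partial h(\hat y),\qquad\|\hat v\|\le\hat\rho.
\]
An \emph{evaluation} returns $f$ and $\nabla f$ at one point. Computations that involve only $h$ and past answers are not counted.

The method maintains a prox-center $c$, a finite set $\cX$ of evaluated points, a matrix $B\succeq\beta I$, an anchor $a$, and scalars $V,\eps,R$. The following objects are always formed from the current values of these variables:
\begin{gather*}
f_c:=f+m\|\cdot-c\|^2,\qquad\psi:=f_c+h,\qquad Q:=B/\beta-I,\\
\check\psi(u):=\max_{p\in\cX}\Big\{\ell_f(u;p)-\frac m2\|u-p\|^2\Big\}+m\|u-c\|^2+h(u),\\
\cL:=\{u:\check\psi(u)\le V-3\eps,\ \|u-a\|\le2R\}.
\end{gather*}
Both $\psi$ and $\check\psi$ are $m$-strongly convex, and $\check\psi\le\psi$. For $A\succ0$, let
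\[
y(p;A):=\argmin\Big\{\ell_{f_c}(u;p)+h(u)+\frac12\|u-p\|_A^2:u\in\R^n\Big\}.
\]

\noindent\rule[0.5ex]{\columnwidth}{1pt}

SC-ACG$(K)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given an integer $K\ge1$ and $m,\hat\rho,y_0$, set $\beta=48mK^2$, $\eps=\eps_0=\hat\rho^2/(512m)$, $y=y_0$, $B=\beta I$, $\cX=\{y_0\}$ and $b=\hat M=0$.

\item[1.] (New stage.) If $\eps=\eps_0$, set $c=y$. With $s=\max\{1,\lambda_{3K}(B)/\beta\}$, replace every eigenvalue $t$ of $B$ by $\max\{\beta,t/s\}$. Then set
\[
a=y,\quad V=\psi(a),\quad R=\sqrt{8\eps/m},\quad\sigma^2=\frac{R^2}{768K},\quad P=\cL+\{e:\|e\|_Q\le R\}.
\]

\item[2.] (Certificate.) If $\min\check\psi<V-4\eps$, go to step 3. Otherwise compute
\[
\mu=m\eps_0/\eps,\qquad\hat y=y(y;\mu I),\qquad\hat v=\nabla f(\hat y)-\nabla f_c(y)+\mu(y-\hat y).
\]
If $\|\hat v\|\le\hat\rho$, output $(\hat y,\hat v)$ and {\bf stop}. If not, halve $\eps$ and go to step 1.

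\item[3.] Let $x$ be the mean of $\mathsf G(a,\sigma^2I)$ conditioned on $P$. Compute
\[
\tilde x=\frac{(K-1)y+x}{K},\quad y^+=y(\tilde x;B),\quad d=y^+-\tilde x,\quad w=\nabla f_c(y^+)-\nabla f_c(\tilde x),
\]
set $g=-Bd$, and add $\tilde x$ to $\cX$.

\item[4.] Perform the first of the following cases that applies.
\begin{itemize}
\item[(i)] (Bad.) If $\inner wd>\|d\|_B^2/2$, set
\[
B\leftarrow B+\frac{ww^\top}{\|w\|^2_{B^{-1}}},\qquad b\leftarrow b+1,\qquad\hat M\leftarrow\max\Big\{\hat M,\frac{\|w\|^2}{\inner wd}\Big\}.
\]
If now $b>3K\log_2(1+\hat M/m)$, {\bf stop} with failure.
\item[(ii)] (Descent.) If $\psi(y^+)\le\psi(y)-\eps/K$, set $y\leftarrow y^+$.
\item[(iii)] (Cut.) Set $P\leftarrow\{u\in P:\inner g{u-x}\le0\}$.
\end{itemize}

\item[5.] If $\psi(y)\le V-\eps$, or case (i) has occurred $K$ times in this stage, go to step 1. Otherwise go to step 2.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

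The \emph{SC-ACG method} runs SC-ACG$(K)$ from $y_0$ for $K=1,2,4,\ldots$ until a run outputs a pair.

Some comments on the method are in order. First, an \emph{iteration} is one execution of steps 3 and 4, and it costs two evaluations. We say that a \emph{certificate} occurs when $\min\check\psi\ge V-4\eps$ in step 2. Second, as in \cite{LM21}, an iteration is bad when the observed curvature is too large for the current estimate. Here the estimate is a matrix, and it is raised in one direction only. Third, a bad iteration doubles $\det B$ and increases the rank of $Q$ by at most one, while step 1 leaves $Q$ with rank below $3K$. Hence
\begin{equation}\label{eq:rank}
\mathrm{rank}\,Q\le4K\quad\text{at all times.}
\end{equation}
Fourth, $c=a$ in all stages up to the first certificate. From then on $c$ is frozen, and the last subproblem is solved to increasing accuracy.

The main results are the following.

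\begin{theorem}\label{thm:upper}
Under (A1)--(A3), the SC-ACG method, which uses $m$ but neither $H$ nor $\Delta$, outputs a $\hat\rho$-approximate stationary pair after
\[
\cO\left(N\left[\frac{m\Delta}{\hat\rho^2}+\log\left(2+\frac{\lambda_1}m\right)\right]\right)
\]
evaluations, where $N$ is as in \eqref{eq:N}.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $n\ge2$, let $H\succeq0$ be any $n\times n$ matrix, and let $m,\Delta,\hat\rho>0$ satisfy
\[
C\le\tau\le\frac{n}{C\log n}.
\]
Put $h=m\|\cdot\|^2/4$ and $y_0=0$. Consider any randomized method that knows these data and makes at most $N\tau/C$ evaluations. Then there is an $f$ satisfying (A2) and (A3) on which, with probability greater than $1/2$, the output $\hat y$ has $\|\nabla\phi(\hat y)\|>\hat\rho$. If $H\succeq mI$, the same holds with $h=0$.
\end{theorem}

Together, the theorems show that the deterministic and randomized complexities of the class (A1)--(A3) are both $\Theta(N\tau)$ whenever
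\begin{equation}\label{eq:range}
\max\{C,\log(2+\lambda_1/m)\}\le\tau\le n/(C\log n).
\end{equation}

\section{Comparison with other complexity bounds}\label{sec:comp}

This section evaluates $N$ in several cases. It follows from \eqref{eq:N} that
\[
N\le\min_{k\ge1}\Big\{k+\sqrt{\lambda_k/m}\Big\}\le2N.
\]
Thus any number of leading eigenvalues may be discarded, at a price of $\cO(\tau)$ evaluations each in the leading term.

\emph{Scalar curvature.} If $H=MI$ with $M\ge m$, then $N=\min\{n+1,\lceil\sqrt{M/m}\rceil\}$. Theorem \ref{thm:upper} recovers the leading term $\sqrt{mM}\Delta/\hat\rho^2$ of \cite{CDHS18,KMM19,LOZ23}. It also gives $\cO(n[\tau+\log(2+M/m)])$, whereas the standard bound for solving each subproblem afresh by cutting planes, as in \cite{H18}, multiplies $n\tau$ by a logarithm. The chains of \cite{CDHS20,ZG19} use a new coordinate for every evaluation. In contrast, the lower bound of Theorem \ref{thm:lower} can be of order $n^2/\log n$.

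\emph{Decaying spectra.} If $\lambda_k\le Mk^{-p}$ for some $p>0$, then $N\le\lceil(M/m)^{1/(p+2)}\rceil$. For every $H$ we have $m(N-1)^3\le\mathrm{tr}\,H$. So if $\mathrm{tr}\,H\ge m$, the leading term is
\begin{equation}\label{eq:trace}
\cO\big((\mathrm{tr}\,H)^{1/3}m^{2/3}\Delta/\hat\rho^2\big).
\end{equation}
In the range \eqref{eq:range}, this is attained when $H$ is $mr^2$ times a projector of rank $r$.

For an example, let $f$ be the average of losses $l_i(\inner{a_i}u)$, with $0\le l_i''\le1$ and $\|a_i\|\le1$, plus a concave function whose gradient is $m$-Lipschitz, where $m\le1$. This covers logistic regression with the minimax concave penalty, whose $\ell_1$ part is put in $h$. One can take $H$ to be the average of the matrices $a_ia_i^\top$, so $\mathrm{tr}\,H\le1$. When $\lambda_1$ is of order one, \eqref{eq:trace} improves $m^{1/2}\Delta/\hat\rho^2$ to $m^{2/3}\Delta/\hat\rho^2$.

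\emph{Average curvature.} The average of the curvatures of $f$ along $k$ orthogonal directions is at most $\bar\lambda_k:=(\lambda_1+\cdots+\lambda_k)/k$. In the spirit of \cite{LM21}, one might hope that $k$ evaluations suffice once $k$ exceeds a constant multiple of $\tau(1+\sqrt{\bar\lambda_k/m})$. For the projector above this would give $k=\cO(\tau+r\tau^{2/3})$, while Theorem \ref{thm:lower} gives $\Omega(r\tau)$. Averaging over more than about $N$ directions therefore does not yield a valid bound.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We analyze one run of SC-ACG$(K)$ and write $\Lambda:=\log_2(3+\lambda_1/m)$. Three known facts are used.
\begin{itemize}
\item[(F1)] If a probability measure has a log-concave density, every closed halfspace containing its mean has measure at least $1/e$ \cite[Lemma 5.12]{LV07}.
\item[(F2)] If $\nu$ is a centered Gaussian measure, $A$ is a closed convex set with $A=-A$, and $A'=\{e:|\inner ge|\le t\}$, then $\nu(A\cap A')\ge\nu(A)\nu(A')$ \cite{Kh67,Si67}.
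\item[(F3)] If $\varphi$ is convex and differentiable on $\R^n$, $G\succ0$, and $\varphi(u)-\ell_\varphi(u;u')\le\|u-u'\|_G^2/2$ for all $u,u'$, then $\|\nabla\varphi(u)-\nabla\varphi(u')\|_{G^{-1}}^2\le\inner{\nabla\varphi(u)-\nabla\varphi(u')}{u-u'}$. This is \cite[Theorem 2.1.5]{Nes04} after a linear change of variables.
\end{itemize}
Fact (F3) applies to $f_c$ with $G:=H+2mI$. In particular, $\nabla f_c$ is $(\lambda_1+2m)$-Lipschitz and $\hat M\le\lambda_1+2m$.

The first lemma controls the bad iterations.

\begin{lemma}\label{lem:bad}
A run has at most $3K\Lambda+1$ bad iterations. If $K\ge N$, it does not fail.
\end{lemma}
\begin{proof}
The first claim follows from the failure test and the bound on $\hat M$.

Let $K\ge N$, and fix the values of $b$ and $\hat M$ right after some bad iteration. Put $\tilde G:=2(G^{-1}+\hat M^{-1}I)^{-1}$. Each bad iteration so far, with $B$ taken before its update, satisfies
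\begin{equation}\label{eq:w}
\|w\|^2_{\tilde G^{-1}}\le\inner wd\le2\|w\|_{B^{-1}}^2.
\end{equation}
The first inequality comes from (F3) and the definition of $\hat M$. The second comes from $\inner wd^2\le\|w\|^2_{B^{-1}}\|d\|_B^2\le2\|w\|^2_{B^{-1}}\inner wd$.

We have $\lambda_1(\tilde G)\le2\hat M$ and $\lambda_K(\tilde G)\le2(\lambda_K+2m)\le6mK^2=\beta/8$. So $8\tilde G\preceq\beta I+E$, where $E$ is $16\hat M$ times a projector of rank at most $K$. Define
\[
\Pi(B):=\log_2\frac{\det(B+E)}{\det B}=\log_2\det\big(I+E^{1/2}B^{-1}E^{1/2}\big)\ge0.
\]
Initially $\Pi\le K\log_2(1+\hat M/m)$. Since $B+E\succeq8\tilde G$, relation \eqref{eq:w} gives $\|w\|^2_{(B+E)^{-1}}\le\|w\|^2_{B^{-1}}/4$. A bad iteration thus multiplies $\det(B+E)$ by at most $5/4$ and $\det B$ by $2$. It therefore lowers $\Pi$ by at least $2/3$.

Step 1 replaces $B$ by a matrix that dominates $B/s$, so it raises $\Pi$ by at most $K\log_2s$. It also lowers $\log_2\det B$ by at least $3K\log_2s$. As $B\succeq\beta I$ throughout, the numbers $3K\log_2s$ sum to at most $b$. Hence
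\[
\frac{2b}3\le K\log_2(1+\hat M/m)+\frac b3,
\]
and the failure test is not triggered.
\end{proof}

Next we count the stages. For a given stage, let $a'$ be the last value of $y$ in it, and put $\theta:=2+\|a'-a\|/R$.

\begin{lemma}\label{lem:stages}
Any output is a $\hat\rho$-approximate stationary pair. In any finite initial part of a run there are $\cO(\Lambda)$ certificates, and both the number of stages and the sum of $\theta^2$ over the stages are $\cO(\tau+\Lambda)$.
\end{lemma}
\begin{proof}
The optimality condition for $\hat y$ gives $\hat v\in\nabla f(\hat y)+\partial h(\hat y)$, which proves the first claim.

At a certificate, $\psi(y)\le V\le\min\psi+4\eps$. At the first one, $V=\psi(c)$. So from then on
\[
\psi(y)\le\psi(c)\le\min\psi+4\eps_0.
\]
Suppose that a certificate has $\mu\ge\lambda_1+2m$. The usual descent inequality \cite[Lemma A.1]{LM21} gives $\psi(\hat y)\le\psi(y)-\mu\|\hat y-y\|^2/2$, and so $\mu\|\hat y-y\|\le\sqrt{8\mu\eps}=\hat\rho/8$. By strong convexity, $\hat y$ and $c$ both lie within $\sqrt{8\eps_0/m}=\hat\rho/(8m)$ of the minimizer of $\psi$. Therefore
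\[
\|\hat v\|\le\|\nabla f_c(\hat y)-\nabla f_c(y)\|+\mu\|\hat y-y\|+2m\|\hat y-c\|\le\frac{\hat\rho}8+\frac{\hat\rho}8+\frac{\hat\rho}2,
\]
and the run stops. Since $\mu$ starts at $m$ and doubles after each certificate, there are $\cO(\Lambda)$ certificates.

In a stage with $\eps=\eps_0$ we have $c=a$, so
\[
\phi(a)-\phi(a')=m\|a'-a\|^2+[V-\psi(a')],
\]
where the bracket is nonnegative. Summing over these stages shows two things. At most $\Delta/\eps_0=512\tau$ of them end with $\psi(y)\le V-\eps$, and their values $\|a'-a\|^2/R^2$ sum to at most $64\tau$.

In a stage with $\eps<\eps_0$, the latest certificate gives $V\le\min\psi+8\eps$. Strong convexity then gives $\|a'-a\|^2\le8R^2$. Moreover, for each such value of $\eps$, at most eight stages end with $\psi(y)\le V-\eps$.

Every other completed stage ends with a certificate or contains $K$ bad iterations. By Lemma \ref{lem:bad}, there are $\cO(\Lambda)$ of those.
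\end{proof}

A stage has at most $K$ bad and $K$ descent iterations, so it remains to count the cuts. The next lemma shows that $\cL$ has a point well below its defining level, and that cuts miss $\cL$ by a margin.

\begin{lemma}\label{lem:margin}
\begin{itemize}
\item[(a)] Whenever step 3 is entered, there is $z$ with $\check\psi(z)\le V-4\eps$ and $\|z-a\|\le R$.
\item[(b)] After a cut iteration, and for the rest of its stage, every $u\in\cL$ satisfies
\[
\inner g{x-u}\ge\eps+\frac K2\|g\|_{B^{-1}}^2\ge2\sigma\sqrt\beta\,\|g\|_{B^{-1}},
\]
where $g$, $x$ and $B$ are those of that iteration.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $z^*$ minimize $\check\psi$. If $\|z^*-a\|\le R$, take $z=z^*$. Otherwise take $z\in[a,z^*]$ with $\|z-a\|=R$. This point minimizes $\check\psi$ on $[a,z]$, so $\check\psi(z)\le\check\psi(a)-mR^2/2\le V-4\eps$.

(b) We have $g\in\nabla f_c(\tilde x)+\partial h(y^+)$. Since $f_c$ is convex and the iteration is not bad,
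\[
\ell_{f_c}(y^+;\tilde x)\ge f_c(y^+)-\inner wd\ge f_c(y^+)-\tfrac12\|d\|_B^2.
\]
As $\tilde x\in\cX$, it follows for all $u$ that
\begin{align*}
\check\psi(u)&\ge\ell_{f_c}(u;\tilde x)+h(u)\ge\ell_{f_c}(y^+;\tilde x)+h(y^+)+\inner g{u-y^+}\\
&\ge\psi(y^+)+\tfrac12\|d\|_B^2+\inner g{u-\tilde x}=:\Gamma(u).
\end{align*}
Now use $\Gamma(y)\le\psi(y)$, $\psi(y^+)>\psi(y)-\eps/K$ and $\psi(y)>V-\eps$ to get
\[
\Gamma(x)=K\Gamma(\tilde x)-(K-1)\Gamma(y)\ge V-2\eps+\frac K2\|d\|_B^2.
\]
For $u\in\cL$ we have $\Gamma(u)\le V-3\eps$. Subtracting and using $\|d\|_B=\|g\|_{B^{-1}}$ proves the first inequality. The second follows from the arithmetic-geometric mean inequality and $2\eps K=4\sigma^2\beta$.
\end{proof}

By Lemma \ref{lem:margin}, whenever step 3 is entered, $\cL$ is nonempty and lies in the interior of the convex set $P$. Thus $x$ is well defined. Also, all earlier cuts of the stage have $g\ne0$.

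We measure the remaining uncertainty by a packing number. For a bounded set $A$, let $\cN(A,Q,R)$ be the largest number of points of $A$ whose pairwise $\|\cdot\|_Q$-distances exceed $2R$. By maximality, $A$ is covered by that many $\|\cdot\|_Q$-balls of radius $2R$.

Fix a finite initial part of the run, and call a stage \emph{active} if it has an iteration in this part. For an active stage we use the following notation:
\begin{itemize}
\item $\cL_0,Q_0,P_0$ are the values at the end of step 1;
\item $\hat\cL,\hat P$ are the values just \emph{before} its last iteration;
\item $\hat Q$ is the value of $Q$ just \emph{after} its last iteration.
\end{itemize}
Set $\cN_0:=\cN(\cL_0,Q_0,R)$ and $\hat\cN:=\cN(\hat\cL,\hat Q,R)\ge1$.

\begin{lemma}\label{lem:cuts}
The number $j$ of cuts preceding the last iteration of an active stage satisfies
\[
j\log(3/2)\le\log\cN_0-\log\hat\cN+\cO(K).
\]
\end{lemma}
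\begin{proof}
Let $\gamma:=\mathsf G(a,\sigma^2I)$. For any $p$, the $\gamma$-integral of $\exp(-\|\cdot-p\|^2_{Q_0}/(2\sigma^2))$ is at most $\det(I+Q_0)^{-1/2}$. The set $P_0$ is covered by $\cN_0$ balls of radius $3R$ in $\|\cdot\|_{Q_0}$. Together with (F1), this gives
\begin{equation}\label{eq:up}
\gamma(\hat P)\le(1-1/e)^j\gamma(P_0)\le(1-1/e)^j\,\cN_0\exp\Big(\frac{9R^2}{2\sigma^2}\Big)\det(I+Q_0)^{-1/2}.
\end{equation}

For a lower bound, let $g_i,B_i$ belong to the $i$-th cut, and define
\[
S:=\big\{e:\|e\|_{\hat Q}\le R,\ \ |\inner{g_i}e|\le2\sigma\sqrt\beta\,\|g_i\|_{B_i^{-1}}\ \text{ for }i=1,\dots,j\big\}.
\]
Let $\nu:=\mathsf G(0,\sigma^2(I+\hat Q)^{-1})$. By \eqref{eq:rank}, the $\nu$-mean of $\|e\|^2_{\hat Q}$ is at most $4K\sigma^2\le R^2/2$. So the first constraint holds with probability at least $1/2$. Since $B_i\preceq\beta(I+\hat Q)$, each of the other constraints allows at least two standard deviations. Repeated use of (F2) gives $\nu(S)\ge0.95^j/2$.

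For $p\in\hat\cL$, the symmetry of $S$ and a comparison of densities yield
\[
\gamma(p+S)\ge\exp\Big(-\frac{\|p-a\|^2}{2\sigma^2}\Big)\gamma(a+S)\ge\exp\Big(-\frac{2R^2}{\sigma^2}\Big)\det(I+\hat Q)^{-1/2}\nu(S).
\]
Moreover, $p+S\subset\hat P$, by Lemma \ref{lem:margin}(b), $\hat\cL\subset\cL_0$ and $Q_0\preceq\hat Q$. As $p$ ranges over a packing that attains $\hat\cN$, the sets $p+S$ are disjoint. Hence
\begin{equation}\label{eq:low}
\gamma(\hat P)\ge\frac{0.95^j}2\,\hat\cN\exp\Big(-\frac{2R^2}{\sigma^2}\Big)\det(I+\hat Q)^{-1/2}.
\end{equation}
The lemma follows from \eqref{eq:up} and \eqref{eq:low}, because $0.95/(1-1/e)>3/2$, $R^2/\sigma^2=768K$, and $\det(I+\hat Q)\le2^K\det(I+Q_0)$.
\end{proof}

A single stage may have many more than $K$ cuts, but then it reduces the packing number substantially. The following lemma shows that little of this gain is lost when the prox-center moves.

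\begin{lemma}\label{lem:transfer}
Consider two consecutive active stages, and mark the quantities of the second with primes. Then
\[
\log\cN_0'\le\log\hat\cN+4K\log(27\theta^2R/R').
\]
\end{lemma}
\begin{proof}
The anchor of the second stage is the last $y$ of the first, so the two meanings of $a'$ agree. Also $R'\le R$ and $Q_0'\preceq\hat Q$. Let $\check\psi$ be the model that defines $\hat\cL$, and let $z$ be the corresponding point from Lemma \ref{lem:margin}(a).

Take $u\in\cL_0'$. Then $\|u-a\|\le\theta R$. Either $c'=c$, or else $c=a$ and $c'=a'$. In both cases $V'\le V$ and, since $\cX$ only grows,
\[
\check\psi(u)\le\check\psi'(u)+m\|u-a\|^2\le V+8\theta^2\eps.
\]
Put $\kappa:=9\theta^2$ and $\bar u:=z+(u-z)/\kappa$. Convexity and $\theta\ge2$ give
\[
\check\psi(\bar u)\le V-4\eps+\frac{(4+8\theta^2)\eps}\kappa\le V-3\eps,\qquad\|\bar u-a\|\le R+\frac{\theta R}\kappa\le2R.
\]
Thus $\bar u\in\hat\cL$.

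The map $u\mapsto\bar u$ therefore sends a packing that attains $\cN_0'$ to points of $\hat\cL$ whose $\|\cdot\|_{\hat Q}$-distances exceed $2R'/\kappa$. By \eqref{eq:rank} and a volume comparison in the range of $\hat Q$, a $\|\cdot\|_{\hat Q}$-ball of radius $2R$ contains at most $(1+2\kappa R/R')^{4K}\le(3\kappa R/R')^{4K}$ such points. Finally, $\hat\cN$ of these balls cover $\hat\cL$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
Index the active stages of a finite initial part of a run by $t=1,\dots,t_*$. In the first one $Q_0=0$, so $\cN_0=1$. In the last one $\hat\cN\ge1$. Summing Lemma \ref{lem:cuts} and applying Lemma \ref{lem:transfer}, we find that the number of cuts is
\[
\cO\Big(Kt_*+K\sum_{t<t_*}\log(27\theta_t^2)+K\log(R_1/R_{t_*})\Big).
\]
Since $R$ changes only at a certificate, and then by a factor $\sqrt2$, Lemma \ref{lem:stages} bounds this by $\cO(K(\tau+\Lambda))$. The same bound holds for the other iterations and for the certificates.

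Hence every run stops after $\cO(K(\tau+\Lambda))$ evaluations. By Lemma \ref{lem:bad}, some run with $K<2N$ outputs a pair. Summing over $K=1,2,4,\dots$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The hard function has two groups of variables. The variable $x\in\R^{n-r}$ carries a chain of $T$ hidden directions and has curvature $\cO(1)$. The variable $u\in\R^r$ has curvature $\cO(r^2)$. The $t$-th direction stays invisible until the method solves a convex search problem in $u$, and a new search problem is posed for each $t$. The notation of this section is independent of that of Section \ref{sec:upper}.

\subsection{The hard instances}

Fix integers $r,T\ge1$ with $r\le n/2$ and $T\le n/4$. For $t=1,\dots,T$, let
\begin{equation}\label{eq:g}
g_t(w):=\max_{1\le i\le r}\{s_{ti}w_i+\xi_{ti}\},\qquad w\in\R^r,
\end{equation}
where the pairs $(s_{ti},\xi_{ti})$ are independent and uniform on $\{-1,1\}\times\{1/r,2/r,\dots,1\}$. Define
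\begin{gather*}
p_0(w):=\max\{0,\|w\|_\infty-7/2\},\qquad p_t(w):=\max\{g_t(w),\|w\|_\infty-3\}\quad(t\ge1),\\
G_t(u):=8\min_w\big\{p_t(w)+r\|w-\sqrt r\,u\|^2\big\}\quad(t\ge0).
\end{gather*}
We say that $u$ \emph{solves} problem $t$ if $g_t(\sqrt r\,u)<1/2$.

\begin{lemma}\label{lem:G}
Each $G_t$ is convex and $8\sqrt r$-Lipschitz, and $\nabla G_t$ is $16r^2$-Lipschitz. For $t\ge1$ and $u\in\R^r$:
\begin{itemize}
\item[(a)] $G_0(u)\ge0$, $\|u\|\le G_0(u)/8+4$, and $G_t(u)-G_0(u)\le38$;
\item[(b)] if $u$ does not solve problem $t$, then $G_t(u)-G_0(u)\ge2$;
\item[(c)] there is $u_t^*$ with $\|u_t^*\|=2$, $G_0(u_t^*)=0$ and $G_t(u_t^*)\le-8$;
\item[(d)] $G_t(u)$ and $\nabla G_t(u)$ are determined by $u$ and the affine pieces in \eqref{eq:g} that are within $1/r$ of the maximum at $\sqrt r\,u$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $p_t$ is convex and $1$-Lipschitz, so the first sentence follows from standard properties of Moreau envelopes. The minimizer that defines $G_t(u)$ is within $1/(2r)$ of $\sqrt r\,u$, which gives (d). Also
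\[
p_t(\sqrt r\,u)-1/4\le G_t(u)/8\le p_t(\sqrt r\,u).
\]
Now (a) follows from $p_0\ge0$, $\|u\|\le\|\sqrt r\,u\|_\infty$ and $p_t\le p_0+9/2$. Part (b) holds because $p_t\ge p_0+1/2$ wherever $g_t\ge1/2$. For (c), take $u_t^*=-2(s_{t1},\dots,s_{tr})/\sqrt r$.
\end{proof}

Let $q_1,\dots,q_T$ be a uniformly random orthonormal system in $\R^{n-r}$, independent of the $g_t$. Write $z_t:=\inner{q_t}x$ and $z_0:=3$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\Xi(s):=\int_0^s\chi$.

Let $\varrho:=C_1\sqrt T$, where the universal constant $C_1\ge1$ is chosen below, and let $\zeta(x):=1-\chi(\|x\|^2/\varrho^2-1)$. Define links $b_t$ and gates $\omega_t$ by
\[
b_t(x):=\zeta(x)\,\frac{\chi(z_{t-1}-2)}{1+e^{-z_t}},\qquad
\omega_t(x):=\zeta(x/2)\,\chi(z_{t-1}-1)\prod_{j=t}^T\big(1-\chi(z_j-1)\big).
\]
Both take values in $[0,1]$, and $\sum_t\omega_t\le1$ by telescoping. The hard function is $F(u,x):=J(x)+W(u,x)$, where
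\begin{align*}
J(x)&:=\frac{\|x\|^2}{200}-\sum_{t=1}^Tb_t(x),\\
W(u,x)&:=G_0(u)+\sum_{t=1}^T\Xi\Big(G_t(u)-G_0(u)+b_t(x)-80\big(1-\omega_t(x)\big)\Big).
\end{align*}

\begin{lemma}\label{lem:F}
There are universal constants $C_1,C_2\ge1$ and $\eps_*\in(0,1]$ such that, for every realization:
\begin{itemize}
\item[(a)] $F$ satisfies (A2) with $m=C_2$ and $H=C_2\,\mathrm{diag}(r^2I_r,I_{n-r})$;
\item[(b)] $F(0)-\inf F\le40T$;
\item[(c)] if $\|\nabla F(u,x)\|\le\eps_*$, then $\|x\|\le\varrho$ and $z_T\ge3$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The constants in this part do not depend on $C_1\ge1$. Without the factor $\zeta$, the sum of the links is at most $T$ and has gradient $\cO(\sqrt T)$. Its Hessian in $z$ is tridiagonal with bounded entries. Since $\|\nabla\zeta\|=\cO(1/\varrho)$ and $\|\nabla^2\zeta\|=\cO(1/\varrho^2)$, we get
\begin{equation}\label{eq:J}
\Big\|\nabla\sum_tb_t\Big\|=\cO(\sqrt T),\qquad\|\nabla^2J\|=\cO(1).
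\end{equation}

Each $b_t$ has gradient and Hessian of norm $\cO(1)$, and so does each $\omega_t$. To see the latter, write $\chi_j:=\chi(z_j-1)$ and $\pi:=\prod_{j\ge t}(1-\chi_j)$. As $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2=\cO(\chi)$. Therefore
\[
\sum_j(\partial_j\pi)^2=\cO\Big(\sum_j\chi_j\prod_{l\ne j}(1-\chi_l)\Big),\qquad
\sum_{i<j}(\partial_{ij}\pi)^2=\cO\Big(\sum_{i<j}\chi_i\chi_j\prod_{l\ne i,j}(1-\chi_l)\Big).
\]
The sums on the right are probabilities that exactly one, or exactly two, of some independent events occur. So they are at most one. The entries $\partial_{jj}\pi$ are bounded as well, and the claim follows.

By Lemma \ref{lem:G}(a), the argument of the $t$-th term of $W$ is at most $-1$ for all $u$ when $\omega_t(x)\le1/2$. At most one gate exceeds $1/2$. So for each $x$ there is a $t$ such that, on the product of $\R^r$ and a neighborhood of $x$,
\begin{equation}\label{eq:W}
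W=G_0+\Xi(G_t-G_0+c_t),\qquad c_t:=b_t-80(1-\omega_t)\le1.
\end{equation}
Along a line with direction $(\dot u,\dot x)$, this function has a locally Lipschitz derivative. Its second derivative is almost everywhere
\[
(1-\Xi')\ddot G_0+\Xi'\ddot G_t+\Xi'\ddot c_t+\Xi''\,(\dot G_t-\dot G_0+\dot c_t)^2,
\]
where dots denote derivatives along the line. Here $0\le\Xi'\le1$ and $0\le\Xi''=\cO(1)$. So the expression lies between $-\cO(\|\dot x\|^2)$ and $\cO(r^2\|\dot u\|^2+\|\dot x\|^2)$. Integrating and using \eqref{eq:J} proves (a). Taking $\dot x=0$ also shows that $W(\cdot,x)$ is convex.

(b) We have $F\ge-T$, $J(0)\le0$ and, by \eqref{eq:W}, $W(0)\le39$.

(c) We first show that $\|\nabla J(x)\|\ge0.01$ unless $\|x\|\le\varrho$ and $z_T\ge3$. For $\|x\|>\varrho$ this follows from \eqref{eq:J} once $C_1$ is large enough. Suppose that $\|x\|\le\varrho$ and $z_T<3$, and let $t$ be the first index with $z_t<3$. Then $\zeta(x)=1$, $\nabla\zeta(x)=0$ and $\chi(z_{t-1}-2)=1$. Since $\chi'\ge0$,
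\[
\inner{\nabla J(x)}{q_t}\le\frac{z_t}{100}-\frac{e^{-z_t}}{(1+e^{-z_t})^2}\le-0.01.
\]
The last step is clear for $z_t<-3$, and for $|z_t|\le3$ the subtracted fraction exceeds $0.04$.

Now let $\|\nabla F(u,x)\|\le\eps_*$. By \eqref{eq:W} and Lemma \ref{lem:G}(c), $W(u_t^*,x)=0$ for some $t$. Convexity in $u$, Lemma \ref{lem:G}(a) and $G_0\le W$ give
\[
W(u,x)\le\eps_*\|u-u_t^*\|\le\eps_*\big(W(u,x)/8+6\big).
\]
So $W(u,x)\le7\eps_*$. The function $W(u,\cdot)$ is nonnegative and has upper curvature $\cO(1)$, whence $\|\nabla_xW\|^2=\cO(W)=\cO(\eps_*)$. For a small enough $\eps_*$ we obtain $\|\nabla J(x)\|<0.01$, and (c) follows.
\end{proof}

\subsection{The information revealed by an evaluation}

Let $F_t$ be obtained from $F$ by deleting the terms of index greater than $t$ from both sums, and the factors of index $j\ge t$ from the products in the gates. Let $F_t^-$ be obtained from $F_t$ by replacing both occurrences of $b_t$ with zero. Both functions involve only $g_1,\dots,g_t$. Moreover, $F_t$ involves only $q_1,\dots,q_t$, and $F_t^-$ only $q_1,\dots,q_{t-1}$.

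\begin{lemma}\label{lem:local}
Suppose that $\|x\|>3\varrho$, or that $z_j<1$ for all $j\ge t$. Then $F=F_t$ near $(u,x)$. If, in addition, $u$ does not solve problem $t$, then $F=F_t^-$ near $(u,x)$.
\end{lemma}
\begin{proof}
If $\|x\|>3\varrho$, then all links, gates and $\Xi$-terms vanish nearby in all three functions. In the other case, near $x$, the deleted factors equal one and $b_j=\omega_j=0$ for $j>t$. This proves the first claim.

The link $b_t$ enters $F_t$ only through
\[
-b_t+\Xi\big(G_t-G_0+b_t-80(1-\omega_t)\big).
\]
If $z_{t-1}<2$ or $\|x\|^2>2\varrho^2$, then $b_t$ vanishes near $x$. Otherwise $\omega_t(x)=1$, and Lemma \ref{lem:G}(b) shows that $G_t-G_0-80(1-\omega_t)>1$ near $(u,x)$. Since $b_t\ge0$ and $\Xi$ has slope one on $[1,\infty)$, the two occurrences of $b_t$ cancel.
\end{proof}

\begin{lemma}\label{lem:game}
There is a universal constant $C_3$ such that the following holds if $T\le n/(C_3\log n)$. For any randomized method that evaluates $F$, with probability at least $5/8$, each of its first $k:=\lfloor rT/400\rfloor$ query points has $\|\nabla F\|>\eps_*$.
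\end{lemma}
\begin{proof}
By conditioning on its random seed, we may assume that the method is deterministic. We run it against a simulated oracle with phases $t=1,\dots,T$. In phase $t$, a query $(u,x)$ is answered according to $F_t^-$ if $u$ does not solve problem $t$. Otherwise it is answered according to $F_t$, and the phase ends. The simulation stops after $k$ queries or at the end of phase $T$.

Call a query in phase $t$ \emph{lucky} if $\|x\|\le3\varrho$ and $z_j\ge1$ for some $j\ge t$. The queries in phases $1,\dots,j$ are functions of $g_1,\dots,g_j$ and $q_1,\dots,q_{j-1}$. Given these data, $q_j$ is uniform on the unit sphere of a subspace of dimension $n'\ge n/4$. The spherical cap bound \cite[Lemma 2.2]{Ball97} gives $\Pr(\inner{q_j}x\ge1)\le\exp(-n'/(2\|x\|^2))$ for fixed $x\ne0$. So the probability of any lucky query is at most
\[
kT\exp\big(-n/(72C_1^2T)\big),
\]
which is at most $1/8$ if $C_3$ is large enough.

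Call a phase \emph{short} if it ends after at most $r/200$ of its own queries. The function $g_t$ is independent of the history before phase $t$. By Lemma \ref{lem:G}(d), until this phase ends, its answers can be computed from the data of earlier phases and the information allowed in Lemma \ref{lem:search}. That lemma shows that phase $t$ is short with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $T/2$ phases are short. In that event, completing all phases would take more than $rT/400$ queries, so the simulation lasts for $k$ queries.

Thus, with probability at least $5/8$, the simulation has $k$ queries and none is lucky. By Lemma \ref{lem:local} and induction, it then coincides with the true run. By Lemma \ref{lem:F}(c), all its query points have $\|\nabla F\|>\eps_*$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
Choose coordinates in which $H=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and let $r:=\max\{1,\lfloor(N-1)/2\rfloor\}$. Since $N\le n+1$, we have $N/4\le r\le n/2$. If $r\ge2$, then $r<N$ and so $\lambda_r>mr^2$. Put
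\[
\alpha:=\frac m{2C_2},\qquad\delta:=\frac{\hat\rho}{\alpha\eps_*},\qquad T:=\Big\lfloor\frac{\eps_*^2\,\tau}{80C_2}\Big\rfloor,\qquad\phi:=\alpha\delta^2F(\cdot/\delta).
\]
For $C$ large enough, $1\le T\le\min\{n/4,n/(C_3\log n)\}$ and $\lfloor rT/400\rfloor\ge N\tau/C+1$.

By Lemma \ref{lem:F}, $\phi(0)-\phi_*\le40T\alpha\delta^2\le\Delta$, and the curvature of $\phi$ lies between $-\frac m2I$ and $\frac m2\mathrm{diag}(r^2I_r,I_{n-r})$. Hence the curvature of $f:=\phi-m\|\cdot\|^2/4$ lies between $-mI$ and
\[
\tfrac m2\,\mathrm{diag}\big((r^2-1)I_r,0\big)\preceq H.
\]
If $H\succeq mI$, then $f:=\phi$ itself satisfies (A2), and we may take $h=0$.

In either case an evaluation of $f$ is equivalent to one of $F$, and $\|\nabla\phi(y)\|\le\hat\rho$ if and only if $\|\nabla F(y/\delta)\|\le\eps_*$. Treat the output as one more query. By Lemma \ref{lem:game}, the method fails with probability at least $5/8$ over the instance and its own seed. Averaging gives a fixed instance with the same property. \hfill$\square$

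\section{Concluding remarks}\label{sec:concl}

Under (A1)--(A3) and in the range \eqref{eq:range}, the number of evaluations needed to solve the N-SCO problem is, up to universal constants,
\[
\min_{k\ge1}\Big\{km+\sqrt{m\lambda_k}\Big\}\,\frac{\Delta}{\hat\rho^2}.
\]
Neither randomization nor knowledge of $H$ improves this order.

Three questions remain. First, SC-ACG uses exact Gaussian centroids and subproblems in $h$ that are harder than a resolvent, and its constants are large. We do not know whether the same bound can hold for the number of ordinary resolvent evaluations. Second, the method takes $m$ as input and may evaluate $f$ outside $\dom h$, whereas the method of \cite{LM21} does neither. Third, Theorem \ref{thm:lower} does not apply when $\tau$ is much larger than $n/\log n$, and we do not determine the complexity in that regime.

\appendix
\section{A technical result}

The following lemma shows that each search problem of Section \ref{sec:lower} takes $\Omega(r)$ queries.

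\begin{lemma}\label{lem:search}
Let $g(w)=\max_i\{s_iw_i+\xi_i\}$ be distributed as in \eqref{eq:g}. A deterministic procedure adaptively queries $k$ points of $\R^r$. After a query $w$, it is told all triples $(i,s_i,\xi_i)$ with $s_iw_i+\xi_i\ge g(w)-1/r$. Then the probability that some query has $g(w)<1/2$ is at most $25k/r$.
\end{lemma}
\begin{proof}
Each coordinate $i$ has $2r$ \emph{cells} $(i,s,\xi)$. Exactly one of them, namely $(i,s_i,\xi_i)$, is \emph{occupied}. To answer a query $w$, scan all cells in decreasing order of the height $sw_i+\xi$, with a fixed rule for ties, and open those not opened before. The first occupied cell met has height $g(w)$. Continue through the cells of height at least $g(w)-1/r$, and then stop. The outcomes determine the answer, so the next cell to be opened is always a function of earlier outcomes.

Call an opening \emph{fresh} if fewer than $r/2$ cells of the same coordinate were opened before it, and all of them were empty. Given the past, a fresh opening finds an occupied cell with probability between $1/(2r)$ and $1/r$. Let $Y$ be the number of fresh openings, and let $X$ be the number of those that find an occupied cell.

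Within one query, at most $4r$ cells are scanned after the first occupied one, because each pair $(i,s)$ has at most two heights in an interval of length $1/r$. Whether an opening is of this kind is known before it is made. Hence
\[
\mathbb EX\le k(1+4)=5k,\qquad\mathbb EY\le2r\,\mathbb EX\le10rk.
\]

Suppose that a query has $g(w)<1/2$. For each $i$, choose $s$ with $sw_i\ge0$. All cells $(i,s,\xi)$ with $\xi\ge1/2$ have then been opened, and there are at least $r/2$ of them. So every coordinate has had either a successful fresh opening or at least $r/2$ fresh openings. This gives $X+2Y/r\ge r$. Since $\mathbb E[X+2Y/r]\le25k$, Markov's inequality finishes the proof.
\end{proof}

\end{document}
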